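# Precision Needed for the Convergence of Three-term and Two-term Conjugate Gradient Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weakness of three-term Krylov space solvers has been attributed to the recurrence for the iterates rather than to that for the residuals. We show that for conjugate gradients the three-term residual recurrence, with its classical coefficients, itself needs more precision than the two-term recurrences do. Let the matrix be symmetric positive definite with condition number $\kappa$, and let the basic operations commit arbitrary errors of relative size at most $\epsilon$. Apart from logarithms and a sparsity factor, the three-term residuals converge in $O(\sqrt\kappa)$ steps if $\epsilon\kappa^{3/2}$ is small. The exponent $3/2$ is sharp: with $\kappa\le63\,\epsilon^{-2/3}$ they can stagnate for $N-1$ steps on a matrix of any prescribed order $N$. The two-term recurrences need only $\epsilon\sqrt{\kappa\chi}$ to be small, where $1/\chi\ge1/\kappa$ is the smallest eigenvalue after scaling to unit diagonal. This is sharp for diagonal matrices, on which the three-term form therefore needs, in the worst case and to leading order, three times as many digits.

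**Keywords**

Conjugate gradient method, three-term recurrence, recursive residual, convergence, roundoff, scaled condition number

## 1 Introduction

The conjugate gradient (CG) method for $Ax=b$, with $A$ symmetric positive definite of order $N$, has two classical implementations. We start both from $x_0=0$ and $r_0=b\ne0$. The first [18] generates the residuals by

$$r_{n+1}:=(Ar_n-\alpha_nr_n-\beta_{n-1}r_{n-1})/\gamma_n, \tag{1.1}$$

where $\beta_{-1}:=0$ and

$$\alpha_n:=\frac{r_n^TAr_n}{r_n^Tr_n},\qquad \beta_{n-1}:=\gamma_{n-1}\frac{r_n^Tr_n}{r_{n-1}^Tr_{n-1}},\qquad \gamma_n:=-\alpha_n-\beta_{n-1}. \tag{1.2}$$

The iterates do not feed back into (1.1) and may be formed in any way. The second implementation [13] sets $p_0:=r_0$ and uses

$$r_{n+1}:=r_n-\omega_nAp_n,\qquad x_{n+1}:=x_n+\omega_np_n,\qquad p_{n+1}:=r_{n+1}+\psi_np_n, \tag{1.3}$$

$$\omega_n:=\frac{r_n^Tr_n}{p_n^TAp_n},\qquad \psi_n:=\frac{r_{n+1}^Tr_{n+1}}{r_n^Tr_n}. \tag{1.4}$$

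Greenbaum [9] showed that for (1.3) the gap between true and recursive residuals is a sum of local errors. Gutknecht, Paige and Strakoš [11], see also [12], found that these errors can be strongly amplified when (1.1) is paired with a three-term recurrence for the iterates. They argued that (1.1) alone is not intrinsically inferior. They also noted that the coefficients matter, and left open whether the recursive residuals of the complete algorithms are equally good [11, §7]. We settle this question for (1.1)–(1.2) and (1.3)–(1.4). In the worst case they are not.

Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $A$, and $\kappa\equiv\Lambda/\lambda$. Fix $0<\tau<1$ and put $L\equiv1+\log(\kappa/\tau)$. We ask how small the rounding level $\epsilon$ must be to guarantee

$$\|r_n\|_{A^{-1}}\le\tau\|b\|_{A^{-1}}\quad\text{for some } n\le10\sqrt\kappa\,L. \tag{1.5}$$

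The answer involves the scaled matrix familiar from [5]:

$$D\equiv\operatorname{diag}(A)^{1/2},\qquad H\equiv D^{-1}AD^{-1},\qquad \chi\equiv\|H^{-1}\|,\qquad \mu\equiv\|\,|H|\,\|. \tag{1.6}$$

Here $1\le\chi\le\kappa$, and $\mu$ lies between 1 and the largest number of nonzeros in a row of $A$. In the rounding model of Section 3 we prove the following, with $c_\star>0$ an absolute constant.

| Algorithm | (1.5) holds if | It can fail, for diagonal $A$ and small $\tau$, with |
|---|---|---|
| (1.1)–(1.2) | $\epsilon\mu\,\kappa^{3/2}L^2\le c_\star$ | $\kappa\le63\,\epsilon^{-2/3}$ |
| (1.3)–(1.4) | $\epsilon\mu\sqrt{\kappa\chi}\,L^2\le c_\star$ | $\kappa=4\,\epsilon^{-2}$ |

Thus the three-term residuals can stagnate although $\epsilon\kappa\ll1$. On badly scaled matrices the two-term residuals can be guaranteed to converge although $\epsilon\kappa\gg1$. The failures use errors that the standard model permits. We do not claim that a particular rounding rule produces them.

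Most existing convergence bounds rest on Paige's analysis of the Lanczos process [16, 17] and on Greenbaum's backward analysis [8]; see [6, 15] and the recent, stronger backward result of Chen [3]. They enlarge the spectrum by at least $\epsilon\Lambda$ times a power of the step number. Paige's factor $n^{5/2}$, for example, keeps the enlarged spectrum positive for $\sqrt\kappa$ steps if $\epsilon\kappa^{9/4}$ is small. No such enclosure stays positive when $\epsilon\kappa\ge1$. Error bounds for preconditioned two-term CG are given in [2]. Greenbaum, Liu and Chen [10] observed that (1.3)–(1.4) can converge faster than variants whose coefficients are obtained as in (1.2). Sinha [19] gave a $2\times2$ system with $\kappa\ge16/\epsilon^2$ that (1.3)–(1.4) solves under rounding to nearest, while the two-step Lanczos matrix is singular. Related open problems appear in [1, §2.6]. As far as we know, neither sharp exponent in the table has been published.

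## 2 Background theory

Unmarked norms are Euclidean, and $\|v\|_M^2\equiv v^TMv$.

### 2.1 Two half steps and a conserved quantity

With $s_n\equiv p_n/\|r_n\|^2$, exact CG starts from the pair $(r,s)=(b,0)$ and alternates the half steps

$$s':=s+r/\rho,\qquad \rho\equiv\|r\|^2, \tag{2.1}$$

$$r':=r-As/\eta,\qquad \eta\equiv\|s\|_A^2. \tag{2.2}$$

We study these maps on arbitrary pairs, assuming no orthogonality. For $w\ge0$ let $Z_w\equiv A(A+wI)^{-1}$ and

$$a_w(r)\equiv r^T(A+wI)^{-1}r,\qquad b_w(s)\equiv s^TZ_ws,\qquad c_w\equiv r^TZ_ws\pm\tfrac12 .$$

The sign is plus when the next half step is (2.1), and minus when it is (2.2). Since $r^TZ_wr=\rho-wa_w$ and $s^TAZ_ws=\eta-wb_w$, expansion gives

$$c_w'=c_w-wa_w/\rho,\qquad b_w'=b_w+(c_w+c_w')/\rho\qquad\text{for (2.1)}, \tag{2.3}$$

$$c_w'=c_w+wb_w/\eta,\qquad a_w'=a_w-(c_w+c_w')/\eta\qquad\text{for (2.2)}. \tag{2.4}$$

In both cases the change in $c_w^2$ cancels the change in $wa_wb_w$. Hence *both half steps preserve $c_0$ and, for every $w\ge0$,*

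$$J_w\equiv(c_w^2+wa_wb_w)^{1/2}. \tag{2.5}$$

Initially $c_0=J_w=\frac12$. The quantity $c_0$ expresses the local orthogonality studied in [13, 20]. The family (2.5) was suggested by the integrals of the discrete Neumann system [14].

### 2.2 Measuring a pair of vectors

Define

$$\Phi(r,s)\equiv\sup_{w\ge0}\big(wa_w(r)b_w(s)\big)^{1/2},\qquad \Psi(r,s)\equiv\Phi(r,s)+\sup_{w\ge0}|r^TZ_ws| .$$

Both are seminorms in each argument. By the triangle inequality, adding $k$ to $s$ changes each $c_w$ and each $J_w$ by at most $\Psi(r,k)$. Adding $g$ to $r$ changes them by at most $\Psi(g,s)$.

We have $wa_w\le\|r\|^2$ and $b_w\le\|s\|^2$, and also $a_w\le\|r\|^2_{A^{-1}}$ and $wb_w\le\|s\|_A^2$. As $Z_w$ is a contraction in the Euclidean norm and in the $A$-norm,

$$\Psi(r,s)\le2\min\{\|r\|\,\|s\|,\ \|r\|_{A^{-1}}\|s\|_A\}. \tag{2.6}$$

Taking $w=\lambda$ and $w=\Lambda$ in the definition of $\Phi$ gives

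$$\|r\|^2_{A^{-1}}\|s\|^2\le4\Phi(r,s)^2/\lambda,\qquad \|r\|^2\|s\|_A^2\le4\Lambda\,\Phi(r,s)^2. \tag{2.7}$$

If $P$ is the spectral projector of $A$ for $[w,2w)$, then $\|Pr\|^2\le3wa_w(r)$ and $\|Ps\|^2\le2b_w(s)$. So $\|Pr\|\,\|Ps\|\le\sqrt6\,\Phi(r,s)$. At most $1+\log_2\kappa$ disjoint intervals of this form cover the spectrum, whence

$$\Psi(r,s)\le5L\,\Phi(r,s). \tag{2.8}$$

## 3 Local roundoff

From here on $r_n$, $p_n$, $\alpha_n$, etc. are computed quantities. We exclude underflow and overflow. Each scalar operation, including those within vector updates, has relative error at most $\epsilon$, and

$$|\mathrm{fl}(u^Tv)-u^Tv|\le\epsilon|u|^T|v|,\qquad |\mathrm{fl}(Av)-Av|\le\epsilon|A||v|. \tag{3.1}$$

A run is *admissible* if it obeys these bounds. With unit roundoff $\mathbf u$ one can take $\epsilon=O(N\mathbf u)$. With pairwise summation and at most $m$ nonzeros per row one can take $\epsilon=O((m+\log N)\mathbf u)$. Our counterexamples evaluate inner products and matrix-vector products exactly, so they are valid with $\epsilon=\mathbf u$.

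The symbols $C$ and $O(\cdot)$ involve only absolute constants. No higher order terms are dropped.

From (1.6),

$$A\preceq\mu D^2,\qquad D^2\preceq\chi A,\qquad D^2\preceq\Lambda I,\qquad \|\,|A|\,\|\le\mu\Lambda. \tag{3.2}$$

Rounding a vector multiplies it by a diagonal matrix. If $\Delta$ is diagonal and $\|\Delta\|\le1$, then $\Delta A\Delta\preceq\mu\chi A$ by (3.2). With $M=A+wI$ this gives $\|M^{1/2}\Delta M^{-1/2}\|^2\le\mu\chi$, and the transpose has the same norm. Moreover, diagonalizing $A$ shows that

$$b_w(s)=\min_{s=s'+s''}\big(\|s'\|^2+\|s''\|_A^2/w\big),\qquad w>0. \tag{3.3}$$

Therefore, for all $w\ge0$,

$$a_w(\Delta r)\le\mu\chi\,a_w(r),\qquad b_w(\Delta s)\le\mu\chi\,b_w(s). \tag{3.4}$$

For the matrix-vector product, put $w_*\equiv\Lambda/\chi\ge\lambda$. Given $s\neq0$, let $\eta=\|s\|_A^2$ and $t=w_*b_{w_*}(s)/\eta\le1$. The optimal splitting in (3.3) gives

$$\|Ds\|^2\le2\Lambda\|s'\|^2+2\chi\|s''\|_A^2=2\Lambda b_{w_*}(s)=2\chi t\eta. \tag{3.5}$$

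Suppose $|h|\le C\epsilon|A||s|$, so that $\|D^{-1}h\|\le C\epsilon\mu\|Ds\|$. We have $A+wI\succeq(w+w_*)D^2/\Lambda$ by (3.2). We also have $wb_w(s)\le(w+w_*)b_{w_*}(s)$, as one checks for each eigenvalue. Hence $wa_w(h)b_w(s)\le\Lambda b_{w_*}(s)\|D^{-1}h\|^2$. Together with (3.5) and $\|h\|_{A^{-1}}^2\le\chi\|D^{-1}h\|^2$, this yields

$$\Phi(h/\eta,s)\le C\epsilon\mu\chi\,t,\qquad \|h/\eta\|_{A^{-1}}\le C\epsilon\mu\chi\sqrt{t/\eta}. \tag{3.6}$$

## 4 Convergence of a perturbed recurrence

We will write both algorithms in the form

$$\bar s_n=s_{n-1}+r_n/\rho_n,\qquad s_n=\bar s_n+k_n,\qquad r_{n+1}=r_n+g_n-As_n/\eta_n, \tag{4.1}$$

with $s_{-1}=0$. We use the exact quantities

$$\rho_n\equiv\|r_n\|^2,\quad \eta_n\equiv\|s_n\|_A^2,\quad E_n\equiv\|r_n\|_{A^{-1}}^2,\quad S_n\equiv\|\bar s_n\|^2,$$

$$y_n\equiv\frac1{\rho_nS_n},\qquad z_n\equiv\frac1{\eta_nE_n},\qquad t_n\equiv\frac{w_*b_{w_*}(s_n)}{\eta_n}.$$

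The size of the perturbation at step $n$ is

$$d_n\equiv\Psi(r_n,k_n)+\frac{\|k_n\|}{\sqrt{S_n}}+\Psi(g_n,s_n)+\frac{\|g_n\|_{A^{-1}}}{\sqrt{E_n}} .$$

Step $n$ passes through the pairs

$$(r_n,s_{n-1})\to(r_n,\bar s_n)\to(r_n,s_n)\to(r_n+g_n,s_n)\to(r_{n+1},s_n), \tag{4.2}$$

where the first and last arrows are exact half steps. Call a pair *regular* if $c_0\ge\frac14$ and $J_w\le\frac34$ for all $w\ge0$. By Section 2, all pairs are regular as long as the accumulated $\Psi$-terms do not exceed $\frac14$. A regular pair satisfies $|c_w|\le\frac34$, $\Phi\le\frac34$ and, by (2.7),

$$\|r\|_{A^{-1}}^2\|s\|^2\le\frac9{4\lambda},\qquad \|r\|^2\|s\|_A^2\le\frac{9\Lambda}4 . \tag{4.3}$$

For the three middle pairs of (4.2), regularity also gives $r^Ts\ge\frac34$. Then $s\ne0$, and the Cauchy–Schwarz inequality shows that $y_n\le2$ and $z_n\le2$.

**Lemma 4.1.** *If $\sum_{j<n}d_j\le\frac14$, then $E_j\le2E_0$ for $j\le n$. If in addition $E_n>\tau^2E_0$, then*

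$$\max_{j\le n}S_j\le2S_n,\qquad \sum_{j\le n}1/\rho_j\le4S_n, \tag{4.4}$$

$$\sum_{j<n}(y_j+z_j)\le8L,\qquad n\le9\sqrt\kappa\,L, \tag{4.5}$$

$$\sum_{j<n}t_j\le26\,L\sqrt{\kappa/\chi}. \tag{4.6}$$

*Proof.* Equations (2.3) and (2.4) with $w=0$ and $c_0\ge\frac14$ give

$$E_{j+1}\le E_j\big[(1+d_j)^2-z_j/2\big]\le E_j\exp(9d_j/4-z_j/2), \tag{4.7}$$

$$S_j\ge(1-d_{j-1})^2S_{j-1}+\frac1{2\rho_j},\qquad j\ge1. \tag{4.8}$$

From (4.7) we get $E_j\le2E_0$, and $\sum_{j<n}z_j\le\frac98+4\log(1/\tau)$ when $E_n>\tau^2E_0$. Since $\prod(1-d_j)^2\ge\frac9{16}$ and $S_0=1/\rho_0$, (4.8) gives (4.4).

The last term of (4.8) equals $S_jy_j/2$. Using (4.3) and $\rho_0\le\Lambda E_0$, we obtain

$$\frac9{16\Lambda E_0}\exp\Big(\frac12\sum_{j=1}^ny_j\Big)\le S_n\le\frac9{4\lambda\tau^2E_0}.$$

As $y_0=1$, it follows that $\sum_{j\le n}y_j\le1+2\log(4\kappa/\tau^2)$. This proves the first part of (4.5). By (4.3),

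$$y_jz_j=\frac1{(\rho_j\eta_j)(E_jS_j)}\ge\frac{16}{81\kappa}.$$

Hence $y_j+z_j\ge8/(9\sqrt\kappa)$, which proves the second part.

For (4.6), fix $w=w_*$ and let $\theta=\sqrt{\lambda/w}=\sqrt{\chi/\kappa}\le1$. Define

$$v(s)=\frac{b_w(s)}{\|s\|^2}\in[0,1],\qquad v(0)=0,\qquad \phi=\frac v{v+\theta},\qquad F=c_w\phi .$$

A change in $v$ changes $\phi$ by at most $1/\theta$ times as much. We follow $F$ through the arrows (4.2) of step $j$.

On the first arrow, (2.3) shows that $b_w$ and $\|s\|^2$ each change by at most $3/(2\rho_j)$. Thus

$$|v'-v|=\frac{\big|(b_w'-b_w)-v\,(S_j-\|s_{j-1}\|^2)\big|}{S_j}\le3y_j,\qquad |c_w'-c_w|\,\phi'\le\frac{wa_wb_w'}{\theta\rho_jS_j}\le\frac{9y_j}{16\,\theta}.$$

So $F$ changes by at most $3y_j/\theta$.

On the two middle arrows $c_w$ changes by at most $d_j$ in total. The Rayleigh quotient $v$ changes by at most $\sin\angle(\bar s_j,s_j)\le d_j$. So $F$ changes by at most $2d_j/\theta$.

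On the last arrow $F$ increases by exactly $t_j\phi(s_j)$, by (2.4). Furthermore, by (4.3),

$$t_j\big(1-\phi(s_j)\big)\le w\theta\|s_j\|^2E_jz_j\le\frac{9z_j}{4\theta}.$$

Since $F$ starts at 0 and never exceeds $\frac34$, summation gives $\sum_{j<n} t_j\le\frac34+(24L+\frac12)/\theta\le26L/\theta$. ∎

The next two sections use the same induction. Suppose that steps $0,\dots,n-1$ are complete, that each $d_j$ obeys a certain local bound, that $\sum_{j<n}d_j\le\frac14$, and that $E_n>\tau^2E_0$. Summing the local bounds with Lemma 4.1 will improve $\frac14$ to $\frac18$. We then show that step $n$ is well defined and obeys the local bound, which will imply $d_n\le\frac18$. We estimate $k_n$ first, so that $(r_n,s_n)$ is known to be regular when $g_n$ is estimated. By (4.5) the induction must stop, and it stops with (1.5).

## 5 Convergence of the three-term residual recurrence

Consider an admissible run of (1.1)–(1.2), and assume

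$$\epsilon\mu\,\kappa^{3/2}L^2\le c_\star. \tag{5.1}$$

Put $\delta\equiv\epsilon\mu\Lambda$, $\hat\eta_j\equiv-\gamma_j/\rho_j$ and $\hat\eta_{-1}\equiv0$. The algorithm has no direction vectors, so we define them by

$$As_j=\hat\eta_j(r_j-r_{j+1}). \tag{5.2}$$

The local bounds to be proved are

$$|\hat\eta_j-\eta_j|\le\eta_j/2,\qquad d_j\le C\epsilon\mu\kappa\,(1+\sqrt\kappa\,Lz_j). \tag{5.3}$$

Assume them for $j<n$. By (4.5), $\sum_{j<n}d_j\le C\epsilon\mu\kappa^{3/2}L^2\le\frac18$ if $c_\star$ is small enough. We do not yet know that $\gamma_n\ne0$. Should it vanish, we interpret the product $\gamma_nr_{n+1}$, also in (5.2), as the computed numerator of (1.1).

By (4.3) and the first bound in (5.3), both $\hat\eta_{n-1}\rho_{n-1}$ and $\hat\eta_{n-1}\rho_n$ are at most $4\Lambda$. Since $\beta_{n-1}=-\hat\eta_{n-1}\rho_n(1+O(\epsilon))$, we have $|\beta_{n-1}|\le C\Lambda$ and $\|\beta_{n-1}r_{n-1}\|\le C\Lambda\|r_n\|$. The rounding model now gives

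$$(\hat\eta_n+\hat\eta_{n-1})\rho_n=\alpha_n+O(\delta)=r_n^TAr_n/\rho_n+O(\delta), \tag{5.4}$$

$$\gamma_nr_{n+1}=Ar_n-(\hat\eta_n+\hat\eta_{n-1})\rho_nr_n+\hat\eta_{n-1}\rho_nr_{n-1}+O(\delta\|r_n\|).$$

Dividing the last equation by $\rho_n$ and using (5.2), we find $s_n=\bar s_n+k_n$ with

$$\|Ak_n\|\le C\delta/\|r_n\|. \tag{5.5}$$

The constants in (5.4) and (5.5) depend only on regularity and on the first bound in (5.3). They are therefore the same at every step. By (2.6) and $y_n\le2$, the two terms of $d_n$ containing $k_n$ are at most $C\epsilon\mu\kappa$. Hence $(r_n,s_n)$ is regular.

It remains to compare $\hat\eta_n$ with $\eta_n$. Let $o_j\equiv\hat\eta_jr_j^Tr_{j+1}$ and $o_{-1}\equiv0$. From (5.2),

$$r_j^TAs_j=\hat\eta_j\rho_j-o_j,\qquad r_j^TAs_{j-1}=o_{j-1}-\hat\eta_{j-1}\rho_j. \tag{5.6}$$

Subtracting these and using (5.4) and (5.5) gives, as in Paige's analysis [16],

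$$|o_j+o_{j-1}|\le C\delta,\qquad\text{so}\qquad |o_j|\le C(j+1)\delta. \tag{5.7}$$

Now insert the sum of the two equations (5.6) into $\eta_j-\eta_{j-1}=(s_j-s_{j-1})^TA(s_j+s_{j-1})$. This gives

$$(\eta_j-\hat\eta_j)-(\eta_{j-1}-\hat\eta_{j-1})=\frac{o_{j-1}-o_j}{\rho_j}+(Ak_j)^T(s_j+s_{j-1}). \tag{5.8}$$

The last term has modulus at most $C\delta\sqrt{S_j/\rho_j}\le C\delta S_j$. Summing over $j\le n$ and applying (4.4), (4.3) and (4.5), we obtain

$$\frac{|\eta_n-\hat\eta_n|}{\eta_n}\le C(n+1)\,\delta\,S_nE_nz_n\le C\epsilon\mu\kappa^{3/2}Lz_n\le\frac12. \tag{5.9}$$

Thus $\gamma_n<0$ and the step is well defined. By (5.2), it has the form (4.1) with $g_n=(1/\eta_n-1/\hat\eta_n)As_n$. By (2.6) and $z_n\le2$, the two terms of $d_n$ containing $g_n$ are at most $C|\eta_n-\hat\eta_n|/\eta_n$. This proves (5.3) for $j=n$ and completes the induction.

**Theorem 5.1.** *There is an absolute constant $c_\star>0$ such that, under (5.1), every admissible run of (1.1)–(1.2) reaches (1.5) without breakdown.*

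The proof sums a local error three times: in (5.7), in (5.8), and in $\sum d_j$. Section 7 shows that the resulting power of $\kappa$ is not an overestimate.

## 6 Comparison with three two-term recurrences

Now consider an admissible run of (1.3)–(1.4), and assume only

$$\epsilon\mu\sqrt{\kappa\chi}\,L^2\le c_\star. \tag{6.1}$$

Put $s_j\equiv p_j/\rho_j$. The local bound to be proved is

$$d_j\le C\epsilon\mu L\,\big(\sqrt\chi+\chi t_j+\chi z_j\big). \tag{6.2}$$

Assume it for $j<n$. By (4.5), (4.6) and $\chi\le\kappa$, we have $\sum_{j<n}d_j\le C\epsilon\mu\sqrt{\kappa\chi}\,L^2\le\frac18$.

Let $\Delta_1,\Delta_2,\dots$ denote diagonal matrices of norm $O(\epsilon)$, which may depend on the step. We have $k_0=0$. For $n\ge1$, $\psi_{n-1}=(1+O(\epsilon))\rho_n/\rho_{n-1}$, so the update of $p_n$ gives

$$k_n=\Delta_1r_n/\rho_n+\Delta_2\bar s_n .$$

Hence $\|k_n\|\le C\epsilon\sqrt{S_n}$. By (2.6), (2.8), (3.4) and $\Phi(r_n,\bar s_n)\le\frac34$, we also have $\Psi(r_n,k_n)\le C\epsilon L\sqrt{\mu\chi}$. So $(r_n,s_n)$ is regular.

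The computed denominator of $\omega_n$ is $\rho_n^2(\eta_n+e)$, where $|e|\le3\epsilon|s_n|^T|A||s_n|\le3\epsilon\mu\|Ds_n\|^2$. By (3.2) and (3.5), $\eta_n\le\mu\|Ds_n\|^2\le2\mu\chi t_n\eta_n$. The denominator is therefore positive, and

$$\omega_n=\frac{1+\zeta_n}{\rho_n\eta_n},\qquad |\zeta_n|\le C\epsilon\mu\chi t_n\le\tfrac12 .$$

The residual update has the form (4.1) with

$$g_n=\Delta_3r_n-(\zeta_nAs_n+h_n)/\eta_n,\qquad |h_n|\le C\epsilon|A||s_n| .$$

We bound the three terms by (3.4), (2.6) and (3.6), respectively. Using also $\sqrt{t_n/\eta_n}=\sqrt{t_nz_nE_n}\le(t_n+z_n)\sqrt{E_n}$, we get

$$\Phi(g_n,s_n)+\frac{\|g_n\|_{A^{-1}}}{\sqrt{E_n}}\le C\epsilon\mu\big(\sqrt\chi+\chi t_n+\chi z_n\big).$$

With (2.8) this proves (6.2) for $j=n$. As $t_n\le1$ and $z_n\le2$, it follows that $d_n\le\frac18$, and the induction is complete.

The true error is controlled as well. The gap $f_j\equiv b-Ax_j-r_j$ satisfies $f_0=0$ and, as in [9],

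$$f_{j+1}-f_j=-A\Delta_4x_j-A\Delta_5\,\omega_jp_j-\Delta_3r_j+h_j/\eta_j .$$

Here $E_j\le2E_0=2\|x\|_A^2$, $\|\omega_jp_j\|_A\le C\sqrt{E_j}$, and $\|x_j\|_A\le3\|x\|_A+\|f_j\|_{A^{-1}}$. Section 3 then gives

$$\|f_{j+1}\|_{A^{-1}}\le(1+C\epsilon\sqrt{\mu\chi})\,\|f_j\|_{A^{-1}}+C\epsilon\mu\big(\sqrt\chi+\chi t_j+\chi z_j\big)\|x\|_A .$$

Over at most $10\sqrt\kappa L$ steps, the product of the factors $1+C\epsilon\sqrt{\mu\chi}$ is bounded by an absolute constant. We sum the remaining terms by Lemma 4.1, using $t_j\le1$ and $z_j\le2$ for the last step. This proves the following.

**Theorem 6.1.** *There are absolute constants $c_\star,C>0$ such that, under (6.1), every admissible run of (1.3)–(1.4) reaches (1.5) without breakdown. At the first such $n$,*

$$\|x-x_n\|_A\le\big(\tau+C\epsilon\mu\sqrt{\kappa\chi}\,L\big)\|x\|_A .$$

## 7 Stagnation of the three-term residual recurrence

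### 7.1 The exponent 3/2 is attained

We first prescribe coefficients under which the residuals do not decay. We then construct a system for which (1.2) returns these coefficients up to roundoff.

Let $q=\frac34$ and $\sigma_k=(-1)^k$, and prescribe

$$\alpha_k=\tfrac54+\sigma_kq,\qquad \gamma_0=-2,\qquad \beta_{k-1}=\gamma_k=-\alpha_k/2\quad(k\ge1). \tag{7.1}$$

Put $\varrho_0=1$, $\varrho_k=\frac18$ for odd $k$, and $\varrho_k=\frac12$ for even $k\ge2$. Then

$$\gamma_k=-\alpha_k-\beta_{k-1},\qquad \beta_{k-1}=\gamma_{k-1}\varrho_k/\varrho_{k-1}. \tag{7.2}$$

With (7.1), the exact recurrence (1.1) reads $r_1=(I-A/2)r_0$ and $r_{k+1}+r_{k-1}=2(I-A/\alpha_k)r_k$. Its solution is $r_k=\pi_k(A-\frac54I)b$, where $\pi_k$ is the polynomial of degree $k$ given by

$$\pi_k(\xi)=\begin{cases}\cos k\varphi,&k\text{ even},\\[2pt] \dfrac{q-\xi}2\,\dfrac{\cos k\varphi}{\cos\varphi},&k\text{ odd},\end{cases}\qquad \cos^2\varphi=\xi^2-q^2 .$$

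Writing $P_0=1$ and $P_k=1+\cos2k\varphi$ for $k\ge1$, we have in all cases

$$\pi_k(\xi)^2\,\frac{\xi+q}{2\xi}=\varrho_kP_k\,\frac{\xi+\sigma_kq}{2\xi}. \tag{7.3}$$

Let $\langle\cdot\rangle$ be the mean over $\varphi\in[0,\pi/2]$, and let $R(\varphi)=(q^2+\cos^2\varphi)^{1/2}$. The points $\frac54\pm R(\varphi)$ fill $[0,\frac12]\cup[2,\frac52]$. We must remove the spectral weight near 0, and we will conceal this by changing the weight near the other three endpoints.

Let $0<\epsilon\le\frac14$ and $h=\epsilon^{1/3}/3<\pi/8$. Let $U=1$ on $[0,h]$, $U=-1$ on $(h,2h]$, and $U=0$ elsewhere. Put $V(\varphi)=U(\pi/2-\varphi)$. Since $\langle U\rangle=0$ and $\cos2k(\pi/2-\varphi)=\sigma_k\cos2k\varphi$,

$$\langle P_k(1-U+\sigma_kV)\rangle=1\qquad\text{for every }k\ge0. \tag{7.4}$$

Define a measure $\nu$ by

$$\int G\,d\nu=\Big\langle\sum_{\xi=\pm R(\varphi)}G(\xi)\,\frac{\xi+q}{2\xi}\Big(1-U+\frac q\xi V\Big)\Big\rangle .$$

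It is nonnegative, because $|\xi|\ge q$ and $U$, $V$ have disjoint supports. Its support is infinite and lies in $[-R(h),R(h)]$.

Using (7.3), summing over the two signs, and applying (7.4), we obtain

$$\int\xi\,\pi_k^2\,d\nu=\varrho_k\sigma_kq\,\langle P_k(1-U+\sigma_kV)\rangle=\varrho_k\sigma_kq, \tag{7.5}$$

$$\int\pi_k^2\,d\nu=\varrho_k\big\langle P_k(1-U+\sigma_kVq^2/R^2)\big\rangle\equiv\varrho_kM_k. \tag{7.6}$$

By (7.4), $M_k-1=-\sigma_k\langle P_kV\cos^2\varphi/R^2\rangle$. Hence, uniformly in $k$,

$$|M_k-1|\le\frac2\pi\cdot\frac2{q^2}\int_0^{2h}\varphi^2\,d\varphi\le7h^3=\frac{7\epsilon}{27}. \tag{7.7}$$

Take the $N$-point Gauss rule for $\nu$, with nodes $\xi_i$ and weights $b_i^2$. Set $A=\operatorname{diag}(\frac54+\xi_i)$ and $b=(b_i)$. The eigenvalues of $A$ lie between $\frac54-R(h)\ge\frac25\sin^2h$ and $\frac52$. Therefore $\kappa\le7/h^2=63\,\epsilon^{-2/3}$.

For $k<N$ the rule integrates (7.5) and (7.6) exactly, so

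$$\|r_k\|^2=\varrho_kM_k,\qquad \frac{r_k^TAr_k}{r_k^Tr_k}=\frac54+\frac{\sigma_kq}{M_k},\qquad \beta_{k-1}=\gamma_{k-1}\frac{r_k^Tr_k}{r_{k-1}^Tr_{k-1}}\cdot\frac{M_{k-1}}{M_k}.$$

By (7.7), this Rayleigh quotient exceeds $\frac25$ and differs from $\alpha_k$ by less than $\epsilon/4$. Also $|M_{k-1}/M_k-1|\le\epsilon$. So the prescribed $\alpha_k$ and $\beta_{k-1}$ are the values (1.2) with relative errors at most $\epsilon$, and $\gamma_k$ is exact by (7.2). Finally, $\varrho_kM_k/M_0\ge\frac1{16}$. We have proved the following.

**Theorem 7.1.** *For every $0<\epsilon\le\frac14$ and every $N$ there are a positive definite diagonal matrix $A$ of order $N$ with $\kappa\le63\,\epsilon^{-2/3}$, a vector $b\neq0$, and an admissible run of (1.1)–(1.2) such that*

$$\|r_k\|\ge\tfrac14\|b\|,\qquad 0\le k<N .$$

*Only the last operation in the evaluation of each $\alpha_k$ and each $\beta_{k-1}$ is inexact. The same conclusion therefore holds for $QAQ^T$ and $Qb$, for any orthogonal $Q$.*

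In particular $\|r_k\|_{A^{-1}}\ge\|b\|_{A^{-1}}/(4\sqrt\kappa)$. So (1.5) fails for $\tau\le\epsilon^{1/3}/40$ once $N$ is large, and the exponent $3/2$ in (5.1) cannot be lowered. Nothing in the coefficients (7.1) signals trouble, since all $\gamma_k$ lie in $[-2,-\frac14]$.

For small $\epsilon$ these same systems satisfy (6.1) with $\tau=\epsilon$. The two-term recursive residuals then reach this tolerance in $O(\epsilon^{-1/3}\log(1/\epsilon))$ steps, whatever $N$ is. This does not depend on $A$ being diagonal. For an orthogonally similar tridiagonal matrix we have $\mu\le3$ and $\epsilon\sqrt{\kappa\chi}\le63\,\epsilon^{1/3}$.

The separation also survives if the two-term algorithm is charged the full inner product error $N\mathbf u$. Take the diagonal example for $\epsilon=\mathbf u$ with $N\approx\mathbf u^{-1/2}$. For small $\mathbf u$, Theorem 6.1 still applies and gives $O(\mathbf u^{-1/3}\log(1/\mathbf u))$ steps, far fewer than $N$.

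### 7.2 One inexact operation on an arbitrary matrix

Theorem 7.1 uses a special spectrum. Once $\epsilon(\kappa-1)\ge1$, any matrix will do.

Let $v_1$ and $v_N$ be unit eigenvectors for $\lambda$ and $\Lambda$, and let $b=v_1+v_N$. Suppose that the division producing $r_1$ multiplies every component by $1+1/(\kappa-1)$, and that all other operations are exact. By induction, $r_k=(v_1+\sigma_kv_N)/m_k$ with scalars $m_k$ and $m_0=1$. Thus $\alpha_k=(\Lambda+\lambda)/2$.

In terms of $e_k\equiv-\gamma_km_k/m_{k+1}$, recurrence (1.1) gives $e_0=\Lambda/2$ and $e_k+e_{k-1}=(\Lambda-\lambda)/2$. So $e_k$ alternates between $\Lambda/2$ and $-\lambda/2$. The formula for $\gamma_k$ becomes

$$e_km_{k+1}=\tfrac12(\Lambda+\lambda)m_k-e_{k-1}m_{k-1},\qquad m_{-1}=0 .$$

Substitution verifies that the $m_k$ have signs $+,+,-,-,\dots$, and that $|m_{k+1}|-|m_k|$ equals $1/\kappa$ for even $k$ and $1$ for odd $k$. In particular, no $\gamma_k$ vanishes and $|m_k|\le k+1$.

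**Theorem 7.2.** *For every symmetric positive definite $A$ with $\epsilon(\kappa-1)\ge1$ there are a vector $b\neq0$ and an admissible run of (1.1)–(1.2), with a single inexact vector operation, such that*

$$\|r_k\|_{A^{-1}}\ge\frac{\|b\|_{A^{-1}}}{k+1}\qquad\text{for all }k\ge0 .$$

Thus a small value of $\chi$ never carries the three-term algorithm beyond $\epsilon\kappa\approx1$. Consecutive residuals in this run are exactly orthogonal. The theorem therefore also holds when $\alpha_n$ is computed as $r_n^T(Ar_n-\beta_{n-1}r_{n-1})/r_n^Tr_n$, as is customary in the Lanczos process.

## 8 Rutishauser's variant and single-reduction variants

Rutishauser's incremental form [18], recommended in [11, §8] as a remedy for the residual gap, uses the coefficients (1.2). The algorithms of Chronopoulos and Gear [4] and of Ghysels and Vanroose [7] take $\psi_n$ from (1.4) and compute

$$\omega_n=\frac{r_n^Tr_n}{r_n^TAr_n-(\psi_{n-1}/\omega_{n-1})\,r_n^Tr_n}.$$

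This is (1.2) with $\gamma_n=-1/\omega_n$ and $\beta_{n-1}=-\psi_{n-1}/\omega_{n-1}$.

With exact vector operations, each of the three algorithms generates (1.1) for whatever coefficients it has computed. The errors in Theorem 7.1 amount to relative errors of size at most $\epsilon$ in $r_n^TAr_n$ and in $\psi_{n-1}$. Hence *Theorem 7.1 holds for all three algorithms*. Rearranging the vector recurrences while keeping these coefficient formulas cannot remove the stagnation.

## 9 The limit of the two-term recurrences

For diagonal matrices $\mu=\chi=1$, and (6.1) reads $\epsilon\sqrt\kappa L^2\le c_\star$. To see that the exponent $\frac12$ is sharp, let $\epsilon\le\frac14$ and $\kappa\ge4/\epsilon^2$. Multiply every $\omega_n$ by $1+\epsilon$ and perform all other operations exactly. Then $r_{n+1}=r_n-(1+\epsilon)As_n/\eta_n$, so $r_n^Ts_n=1-n\epsilon$ and

$$E_{n+1}-E_n=(1+\epsilon)\big((2n+1)\epsilon-1\big)/\eta_n .$$

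The error thus never decreases after step $K\equiv\lceil1/(2\epsilon)\rceil\le\frac38\sqrt\kappa$. Up to that step, $r_n=\pi(A)b$ with $\deg\pi\le K$ and $\pi(0)=1$.

We now use the classical worst case for such polynomials. Let $A=\operatorname{diag}(\lambda_0,\dots,\lambda_K)$, where the $\lambda_i$ are the extremal points of the Chebyshev polynomial of degree $K$ on $[1/\kappa,1]$. Let $\ell_i$ be the corresponding Lagrange polynomials, and take $b_i^2=\lambda_i|\ell_i(0)|$. The numbers $\ell_i(0)$ alternate in sign, so

$$E_0=\sum_i|\ell_i(0)|=\cosh\Big(K\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)\le\cosh1<2 .$$

For $n\le K$, the Cauchy–Schwarz inequality gives $1=\big(\sum_i\ell_i(0)\pi(\lambda_i)\big)^2\le E_0E_n$. Hence $E_n\ge E_0/4$.

**Theorem 9.1.** *For $0<\epsilon\le\frac14$ and $\kappa\ge4/\epsilon^2$ there are a positive definite diagonal matrix with condition number $\kappa$, a vector $b\neq0$, and an admissible run of (1.3)–(1.4) in which every residual satisfies $\|r_n\|_{A^{-1}}\ge\frac12\|b\|_{A^{-1}}$.*

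## 10 Conclusions

The two classical forms of CG differ in the precision at which their recursive residuals are guaranteed to converge. Up to $O(1+\log\mu+\log L)$ bits, the three-term form (1.1)–(1.2) needs $\frac32\log_2\kappa$ bits of accuracy in its basic operations, and this many suffice. For the two-term form, $\frac12\log_2\kappa+\frac12\log_2\chi\le\log_2\kappa$ bits suffice, and this count is sharp on diagonal matrices. The difference does not involve the residual gap or the way the iterates are formed.

These are worst-case results, and typical rounding errors may be less harmful. We have not shown that $\sqrt{\kappa\chi}$ is sharp for intermediate values of $\chi$. For the alternative formula for $\alpha_n$ mentioned in Section 7.2, we have proved only the lower bound of Theorem 7.2.

## Bibliography

[1] N. Amsel et al., *Linear systems and eigenvalue problems: open questions from a Simons workshop*, arXiv:2602.05394, 2026.

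[2] T. Bake, E. Carson, and Y. Ma, *Forward and backward error bounds for a mixed precision preconditioned conjugate gradient algorithm*, arXiv:2510.11379, 2025.

[3] T. Chen, *A simple stability analysis of the Lanczos algorithm in finite precision arithmetic*, arXiv:2608.21268, 2026.

[4] A. T. Chronopoulos and C. W. Gear, *s-step iterative methods for symmetric linear systems*, J. Comput. Appl. Math., 25 (1989), pp. 153–168.

[5] J. Demmel and K. Veselić, *Jacobi's method is more accurate than QR*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 1204–1245.

[6] V. Druskin, A. Greenbaum, and L. Knizhnerman, *Using nonorthogonal Lanczos vectors in the computation of matrix functions*, SIAM J. Sci. Comput., 19 (1998), pp. 38–54.

[7] P. Ghysels and W. Vanroose, *Hiding global synchronization latency in the preconditioned conjugate gradient algorithm*, Parallel Comput., 40 (2014), pp. 224–238.

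[8] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

[9] A. Greenbaum, *Estimating the attainable accuracy of recursively computed residual methods*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 535–551.

[10] A. Greenbaum, H. Liu, and T. Chen, *On the convergence rate of variants of the conjugate gradient algorithm in finite precision arithmetic*, arXiv:1905.05874, 2019.

[11] M. H. Gutknecht, C. C. Paige, and Z. Strakoš, *Accuracy of two three-term and three two-term recurrences for Krylov space solvers*, Technical Report 764, Institute of Computer Science, Academy of Sciences of the Czech Republic, 1997.

[12] M. H. Gutknecht and Z. Strakoš, *Accuracy of two three-term and three two-term recurrences for Krylov space solvers*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 213–229.

[13] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bureau Standards, 49 (1952), pp. 409–436.

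[14] J. Moser and A. P. Veselov, *Discrete versions of some classical integrable systems and factorization of matrix polynomials*, Comm. Math. Phys., 139 (1991), pp. 217–243.

[15] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, arXiv:1708.07788, 2017.

[16] C. C. Paige, *Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix*, J. Inst. Math. Appl., 18 (1976), pp. 341–349.

[17] C. C. Paige, *Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem*, Linear Algebra Appl., 34 (1980), pp. 235–258.

[18] H. Rutishauser, *Theory of gradient methods*, in Refined Iterative Methods for Computation of the Solution and the Eigenvalues of Self-Adjoint Boundary Value Problems, Birkhäuser, Basel, 1959, pp. 24–49.

[19] M. Sinha, *Finite-precision symmetric Krylov methods: exact rounding examples, block Paige identities, and a variable-block Lanczos model*, arXiv:2609.08066, 2026.

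[20] Z. Strakoš and P. Tichý, *On error estimation in the conjugate gradient method and why it works in finite precision computations*, Electron. Trans. Numer. Anal., 13 (2002), pp. 56–80.
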